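# Limits of Interaction-Based Learning from Aggregated Scores on Random Score Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study networks of $N$ agents that rate one another and want to learn their hidden states and the law of the ratings. The distributed scheme of Sasso, Coluccia and Notarstefano uses only counts of the scores that each agent gives and receives. We determine how far any scheme with this input, even a centralized one, can improve on it. We assume strictly positive score probabilities and an Erdős–Rényi score digraph with about $n\ge N$ edges, the complete graph included.

For classification with known parameters, the one-hop Bayesian classifier has the optimal error probability, up to a factor $1+o(1)$, if $n=o(N^{3/2})$. We construct a binary model in which a single network average lowers its error by an unbounded factor as soon as $n\gg N^{3/2}$.

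For estimating an unstructured (categorical) score law, we find the local minimax rate at almost every parameter, provided $n$ exceeds a constant times $N\log N$. With binary scores, consistent estimation requires $n\gg N^{3/2}$ for three or four states, $n\gg N^{5/3}$ for five or six, and $n\gg N^{7/4}$ for seven. Near almost every parameter these conditions also suffice. With eight or more states, consistent estimation is impossible at every density.

## I. Introduction

Rating platforms and self-diagnosing infrastructures often keep tallies rather than individual evaluations. A user may know how many of her ratings were favorable, and a device how many tests it failed, without any record of who was on the other side. Tallies protect privacy and can be combined over any communication network. It is therefore natural to ask what a network can learn from them.

We study this question in the framework of Sasso, Coluccia and Notarstefano [1]. Their local classifier and both of their distributed estimators depend on the data only through such tallies. Their simulations run from the cycle to the complete graph and use as a benchmark the "oracle", that is, the local classifier with the true parameters. This leaves open whether the same tallies allow a better classifier than the oracle, and how much of the model a better estimator could recover.

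*Literature review:* The relaxed Maximum Likelihood estimators of [1], [2] come with algorithms and numerical evidence, but without statistical lower bounds. In fault diagnosis, Lee and Shin [3] grouped schemes by the information they use and derived optimal rules for these groups.

The model of [1] is a directed, labelled stochastic block model, and the tallies are its degrees. The distribution of degrees in related models is studied in [4], [5]. Channarond, Daudin and Robin [6] classify nodes from their degrees, but return to the individual edges to estimate the connection probabilities.

The closest lower bounds concern aggregated relational data, in which each node reports its number of links into certain query groups [7]. Davison and Ward [8] characterize exact community recovery from such data at logarithmic degree, where the counts are nearly Poisson. Tseng [9] gives lower bounds for link probabilities in a dense model. In our problem there are no query groups, the density is arbitrary, and the thresholds come from the small departures of the counts from Poisson behavior. We know of no earlier result that locates these thresholds.

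Joint laws of degrees are usually approached by asymptotic enumeration [10], [11], which we avoid. We combine degree-preserving switchings [10], [12] with the orthogonal decomposition of random graph statistics [13]. We also use the van Trees argument, in the vector-field form of Gill and Levit [14], and the exponential tilting of Bahadur and Ranga Rao [15].

*Statement of contributions:* All our results concern Erdős–Rényi score digraphs, strictly positive models, and schemes whose only data are the counts.

First, we prove that no such scheme lowers the error of the oracle of [1] by more than a fraction $O(n/N^{3/2})$. The bound is relative, so it remains informative when the error is exponentially small. We show that the scale $N^{3/2}$ is sharp through an example in which one consensus run divides the error by $\Omega(\exp(cn^2/N^3))$.

Second, we bound the Fisher information of all the counts together, uniformly in the density. Up to a bounded remainder, they carry information only about two moments of the interaction law of each state.

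Third, we deduce an estimation lower bound for the categorical model, valid on every open set of parameters. A consensus-based estimator matches it near almost every parameter when $n\gtrsim N\log N$. The rate is governed by the rank of an explicit linear system. For binary scores we determine the rate for every number of states.

*Organization:* Section II describes the model and the admissible schemes. Section III states the bounds for classification and estimation. Section IV evaluates them for binary and $R$-ary scores. All proofs are in the Appendix.

## II. Bayesian framework for learning from aggregated scores

### A. Interaction network model

Each ordered pair $(i,j)$ of distinct agents in $\{1,\dots,N\}$ is an edge of the score graph with probability $\rho\in[1/N,1]$, independently. We put $n:=\rho N^2$, which is the expected number of edges up to a factor $1-1/N$. The agents know $N$ and $\rho$.

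Our lower bounds place no restriction on communication or computation. Our constructions need only network averages of local quantities. Push-sum computes these under the connectivity assumption of [1] (see [16]), and we treat them as exact.

### B. Bayesian probabilistic model

Fix $C,R\ge2$. The states $X_i\in\{1,\dots,C\}$ are i.i.d., independent of the graph, with a strictly positive law $\gamma$. Given the states and the graph, the scores $Y_{ij}\in\{1,\dots,R\}$ on the edges are independent, with
$$\mathbb P(Y_{ij}=h\mid X_i=\ell,X_j=m)=p_{h|\ell,m}.$$
Let $\theta_{\ell m}:=(p_{1|\ell,m},\dots,p_{R-1|\ell,m})$. Let $\Theta\subset\mathbb R^{C^2(R-1)}$ be the open set of arrays $\theta$ for which all $p_{h|\ell,m}$ are positive. This is the interior of the *categorical model* of [1].

We set $Y_{ij}=0$ on non-edges and $p_{0|\ell,m}:=1$. The *dyad* $Z_{ij}:=(Y_{ij},Y_{ji})$ takes values $z=(h,k)$, called *types*. We write $\bar z=(k,h)$, and $|z|$ for the number of nonzero entries of $z$. Given the states, the dyads of distinct unordered pairs are independent, with laws
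$$P_{\ell m}(z)=r_zQ_{\ell m}(z),\qquad r_z:=\rho^{|z|}(1-\rho)^{2-|z|},\qquad Q_{\ell m}(h,k):=p_{h|\ell,m}\,p_{k|m,\ell}.\tag{1}$$
Types with $r_z=0$ are discarded. Note that $Q_{\ell m}(z)=Q_{m\ell}(\bar z)$.

Throughout, $N$ is sufficiently large. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the model, or on a given set of models, but never on $N$ or $\rho$.

### C. Aggregated schemes

The *counts* of agent $i$ are $D_i(z):=|\{j\ne i:Z_{ij}=z\}|$. For $z\neq(0,0)$, these are exactly the quantities $n_i^{\leftrightarrow},n_i^{\rightarrow},n_i^{\leftarrow}$ of [1].

**Definition II.1.** An *aggregated scheme* is any function, possibly randomized, of $D=(D_1,\dots,D_N)$.

This class contains the classifier and both relaxed estimators of [1], and every protocol that the agents can run starting from their counts. It excludes protocols that use the identity of the agent at the other end of a score.

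## III. Limits of interaction-based distributed learning

### A. Bayesian classifiers (known parameters)

The oracle of [1] assigns to agent 1 a state $\ell$ that maximizes
$$\gamma_\ell\prod_z\Big(\sum_m\gamma_mQ_{\ell m}(z)\Big)^{D_1(z)}.$$
This is the Maximum A Posteriori rule given $D_1$. Let $e_{\rm loc}$ be its error probability. Let $e_{\rm agg}$ be the least error probability of an aggregated scheme that knows $(\theta,\gamma)$ and guesses $X_1$.

**Theorem III.1.** *For every $\theta\in\Theta$ and positive $\gamma$, there is $K$ such that, for all $\rho\in[1/N,1]$,*
$$\Big(1-K\frac{n}{N^{3/2}}\Big)e_{\rm loc}\le e_{\rm agg}\le e_{\rm loc}.$$

See Appendix B for the proof. The theorem covers the social-ranking model of [1] with interior parameters. It does not cover the Preparata model, which has zero probabilities.

To show that the scale is sharp, we let states and scores take the values $\pm1$, with $0$ still denoting a non-edge. The states are uniform, and on each edge
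$$\mathbb P(Y_{ij}=y\mid X_i,X_j)=\frac12\Big(1+\frac{y(X_i+X_j)}4\Big).\tag{2}$$

**Theorem III.2.** *In model (2), for all $\rho\in[1/N,1]$,*
$$e_{\rm agg}\le K\exp(-c\,n^2/N^3)\,e_{\rm loc}.$$
*This bound is attained by a classifier that uses only $D_1$ and the sum of all scores in the network.*

Appendix C gives the classifier and its analysis. The idea is that the oracle averages over the prior, whereas the evaluators are drawn from one realized population. The sum of all scores reveals how lenient that population is. For fixed $\rho$, correcting for it improves even the error exponent.

### B. Information carried by the counts

We now condition on the states and write $w_\ell$ for the fraction of agents in state $\ell$. Define
$$\mu_\ell(z):=\sum_mw_mQ_{\ell m}(z),\qquad \sigma_\ell(z,z'):=\sum_mw_mQ_{\ell m}(z)Q_{\ell m}(z').$$
A dot denotes the derivative with respect to $\theta$ in a direction $v$. Let $\mathcal I(v)$ be the Fisher information of $D$ in that direction, given the states.

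**Theorem III.3.** *Let $\theta$ range over a compact subset of $\Theta$, and let $\min_\ell w_\ell\ge c$. For all $|v|\le1$ and $\rho\in[1/N,1]$,*
$$\mathcal I(v)\le K\Big(1+N^2\sum_{\ell,z}r_z\,\dot\mu_\ell(z)^2+N\sum_{\ell,z,z'}r_zr_{z'}\,\dot\sigma_\ell(z,z')^2\Big).\tag{3}$$

This is proved in Appendix D. The individual scores carry information of order $n$ in every direction. By (3), the counts carry only $O(1)$ in any direction that preserves $\mu$ and $\sigma$, even on the complete graph.

### C. Lower bound for parameter estimation

Consider the nonconstant monomials $f(\alpha,\beta)$, with $\alpha,\beta\in\mathbb R^{R-1}$, of degree at most two in $\alpha$ and at most two in $\beta$. We sort them into *levels* and attach an effective sample size $\nu_k$ to each level $k\geq1$.

| Level $k$ | Degrees in $(\alpha,\beta)$ | $\nu_k$ |
|---|---|---|
| 0 | $(1,0),(0,1)$ | |
| 1 | $(1,1)$ | $N^2\rho^2=n^2/N^2$ |
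| 2 | $(2,0),(0,2)$ | $N\rho^2=n^2/N^3$ |
| 3 | $(2,1),(1,2)$ | $N\rho^3=n^3/N^5$ |
| 4 | $(2,2)$ | $N\rho^4=n^4/N^7$ |

We also set $\nu_5:=1$. Let $M_k(\theta;w)$ be the vector of the moments
$$M_{\ell,f}:=\sum_mw_mf(\theta_{\ell m},\theta_{m\ell})$$
over all $\ell$ and all $f$ of level at most $k$. A direction $v$ satisfies $\dot M_k=0$ if and only if $H_{\ell m}:=w_\ell w_mv_{\ell m}$ solves
$$\sum_m\Big[\nabla_\alpha f(\theta_{\ell m},\theta_{m\ell})\cdot H_{\ell m}+\nabla_\beta f(\theta_{\ell m},\theta_{m\ell})\cdot H_{m\ell}\Big]=0\tag{4}$$
for all such $\ell$ and $f$. This system does not involve $w$.

Let $\kappa=\kappa(C,R)$ be the least $k\le4$ for which (4) has only the zero solution at some real array $\theta$. Put $\kappa=5$ if there is no such $k$. The minors of (4) are polynomials, so "some real array" is equivalent to "almost every $\theta\in\Theta$". We have $\kappa\ge1$, because any $H$ with zero row and column sums solves (4) at level 0.

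**Theorem III.4.** *Fix a positive $\gamma$ and a nonempty open set $\mathcal U\subset\Theta$. There is $c>0$ such that, for all $\rho\in[1/N,1]$, every aggregated estimator satisfies*
$$\sup_{\theta\in\mathcal U}\mathbb E|\hat\theta-\theta|^2\ge c\min\{1,1/\nu_\kappa\}.$$
*Unless $\nu_\kappa\to\infty$, no aggregated estimator is consistent at all points of $\mathcal U$. Both statements hold even if the estimator is told $\gamma$ and all the states.*

See Appendix E for the proof. Since the states are revealed, the obstruction is unrelated to misclassification or to the labeling of the states.

### D. Distributed moment estimation

The relaxed likelihoods of [1] depend on $\theta$ only through the vectors $q_\ell:=\sum_m\gamma_m\theta_{m\ell}$, which are moments of level 0. The following estimator uses the higher levels as well.

Let $\kappa\le4$. Fix a pilot value $(\theta^0,\gamma^0)$, with vectors $q_\ell^0$, and a closed ball $\mathcal B\subset\Theta$ centered at $\theta^0$. For $f=\alpha_h$, $\beta_k$ or $\alpha_h\beta_k$, let $\chi_{ij}^f$ be the indicator of $\{Y_{ij}=h\}$, of $\{Y_{ji}=k\}$, or of both, respectively. The quantities
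$$n_i^f:=\sum_j\chi_{ij}^f,\qquad n_i^{f,g}:=\sum_j\chi_{ij}^f\chi_{ij}^g$$
are functions of $D_i$. Write each monomial of level at least 2, in one fixed way, as a product $fg$ of two monomials of level at most 1.

1. Agent $i$ takes the label $\ell$ for which $q_\ell^0$ is nearest to $(n_i^{\beta_k})_{k<R}/(\rho(N-1))$.
2. By consensus, the agents compute the label frequencies $\hat w$ and the estimates
$$\hat M_{\ell,f}=\frac{\langle n^f\rangle_\ell}{N\rho^{\deg f}},\qquad \hat M_{\ell,fg}=\frac{\langle n^{f,g}\rangle_\ell-\langle n^fn^g\rangle_\ell+\langle n^f\rangle_\ell\langle n^g\rangle_\ell}{N\rho^{\deg (fg)}}.\tag{5}$$
The first formula is used for levels 0 and 1, and the second for higher levels. Here $\langle\cdot\rangle_\ell$ averages over the agents with label $\ell$.
3. Each agent minimizes $|M_\kappa(\theta;\hat w)-\hat M|$ over $\mathcal B$. If some label is unused, it outputs $\theta^0$.

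**Theorem III.5.** *Let $\kappa\le4$. For every positive $\gamma^0$ and almost every $\theta^0\in\Theta$, there are a ball $\mathcal B$, a neighborhood of $\gamma^0$, and constants $K_0,K$ with the following property. If $n\ge K_0N\log N$, then*
$$\mathbb E|\hat\theta-\theta|^2\le K\min\{1,1/\nu_\kappa\}$$
*for all $\theta\in\mathcal B$ and all $\gamma$ in that neighborhood.*

Appendix F contains the proof. For $\kappa=5$, a constant estimator matches Theorem III.4. Thus $\min\{1,1/\nu_\kappa\}$ is the local minimax rate at almost every parameter when $n\ge K_0N\log N$. We make no claim about global identifiability.

## IV. Application of the bounds

### A. Binary scores

**Theorem IV.1.** *For $R=2$, the level $\kappa$ and the resulting rate in Theorems III.4 and III.5 are as follows.*

| States $C$ | $\kappa$ | Mean square error | Consistency requires |
|---|---|---|---|
| $2$ | 1 | $N^2/n^2$ | $n\gg N$ |
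| $3,4$ | 2 | $\min\{1,N^3/n^2\}$ | $n\gg N^{3/2}$ |
| $5,6$ | 3 | $\min\{1,N^5/n^3\}$ | $n\gg N^{5/3}$ |
| $7$ | 4 | $\min\{1,N^7/n^4\}$ | $n\gg N^{7/4}$ |
| $\ge8$ | 5 | $1$ | impossible |

The ranks are computed in Appendix G. The whole loss is due to aggregation. Indeed, in the setting of Theorem III.5, suppose that after Step 1 each agent sends its label to the agents it has rated. The score frequencies between pairs of labels then give mean square error $O(1/n)$, and this works for every $C$. This is the plug-in idea of [6].

### B. $R$-ary scores

A finer rating scale helps, but every fixed scale supports only boundedly many states.

**Proposition IV.2.** *If $R>C^2$, then $\kappa=1$. If $C\ge(R+2)(R^2+R+2)/4$, then $\kappa=5$.*

This is also proved in Appendix G.

## V. Conclusion

For strictly positive models on Erdős–Rényi score graphs, we have determined how much can be gained over [1] without changing its input. The local classifier is asymptotically optimal below $N^{3/2}$ edges, and there is a model in which it is beaten by an unbounded factor above that scale. In the categorical model, sample means and covariances of the counts attain the local minimax rate at almost every parameter when $n\gtrsim N\log N$. With binary scores, this rate can vanish only for at most seven states. The value of $\kappa(C,R)$ in general, models with zero probabilities, and other families of score graphs remain open.

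## Appendix

### A. Preliminaries on switchings

In this subsection the states $x$ are fixed and $\|\cdot\|$ is the $L^2$ norm. Choose the *base type* $o=(0,0)$ if $\rho\le1/2$, and $o=(1,1)$ otherwise. Then $\bar o=o$ and $P_{\ell m}(o)\ge c$. Define
$$W_{ij}(z):=\frac{\mathbf 1\{Z_{ij}=z\}}{P_{x_ix_j}(z)},\qquad U_{ij}(z):=W_{ij}(z)-1,\qquad V_{ij}(z):=U_{ij}(z)-U_{ij}(o).$$
These are unchanged when $(i,j,z)$ is replaced by $(j,i,\bar z)$. The variables $U_{ij}(z)$ and $V_{ij}(z)$ are centered, with norm at most $Kr_z^{-1/2}$, and $U_{ij}(o)$ is bounded. From $\sum_zP_{x_ix_j}(z)W_{ij}(z)=1$ we get
$$U_{ij}(o)=-\sum_{z\ne o}r_zQ_{x_ix_j}(z)V_{ij}(z).\tag{6}$$

**Lemma A.1.** *Assume $\min_\ell w_\ell\ge c$. Let $F$ be a simple graph on $u\le5$ vertices, none isolated, with a state prescribed for each vertex. Attach to each edge $e$ a centered function $g_e$ of its dyad. Then the average of $\prod_eg_e$, over all placements of $F$ on distinct agents with the prescribed states, has norm at most $KN^{-u/2}\prod_e\|g_e\|$.*

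*Proof.* There are at least $cN^u$ placements, and each product has norm $\prod_e\|g_e\|$. Two products are orthogonal unless they use the same set of dyads, and hence the same set of agents. So each is orthogonal to all but at most $u!$ of the products. ∎

**Lemma A.2.** *For distinct $i,i',j,j'$, let*
$$\Delta:=W_{ij}(z)W_{i'j'}(z)W_{ij'}(o)W_{i'j}(o)-W_{ij}(o)W_{i'j'}(o)W_{ij'}(z)W_{i'j}(z).$$
*Then $\mathbb E[\Delta\,G\mid D]=0$ for every function $G$ of the other dyads.*

*Proof.* Integrating against either product amounts to fixing the four dyads at the indicated types. In both cases $i$ and $i'$ each count one $z$ and one $o$, while $j$ and $j'$ each count one $\bar z$ and one $o$. Hence $\mathbb E[\Delta\,G\,h(D)]=0$ for every function $h$. ∎

### B. Proof of Theorem III.1

The upper bound is immediate. For the lower bound we may assume $\rho\sqrt N\le1$, so that $o=(0,0)$. For a value $d$ of $D_1$, let $\Lambda_{\ell,d}$ be the law of $D$ given $X_1=\ell$ and $D_1=d$.

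**Lemma A.3.** *For all $\ell,\ell'$, the total variation distance between $\Lambda_{\ell,d}$ and $\Lambda_{\ell',d}$ is at most*
$$\delta(d):=K\sum_{z\ne o}d_z\big(N^{-1/2}+N^{-1}r_z^{-1/2}\big).$$

*Proof.* We may assume $\sum_{z\ne o}d_z\le N/2$, since otherwise $\delta(d)\ge1$. Given $X_1=\ell$, the pairs $(X_j,Z_{1j})$ with $j\ge2$ are i.i.d. Given also $D_1=d$, the network can therefore be generated as follows.

Take $d_z$ tokens of each type $z\ne o$, and hand them to distinct, uniformly random agents in $\{2,\dots,N\}$. The holder $j$ of a token of type $z$ has $Z_{1j}=z$ and draws its state $m$ with probability proportional to $\gamma_mP_{\ell m}(z)$. Every other agent has $Z_{1j}=o$ and draws its state from $\gamma$, because $P_{\ell m}(o)$ does not depend on $m$. These draws are independent. The remaining dyads are then drawn from (1).

The state $\ell$ enters only through the laws of the holders' states, which we change one token at a time. Consider a token of type $z$, and condition on the holders of all other tokens and on their states. By convexity, it suffices to compare the cases in which the holder of this token has state $m$ and state $m'$.

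Let $\Omega\subset\{2,\dots,N\}$ be the set of agents holding no other token, so that $|\Omega|\ge N/2$. We use the reference law in which the holder $J$ is uniform in $\Omega$, and the states in $\Omega$ are i.i.d. with law $\gamma$, independently of $J$. The two cases have densities $\varphi_m$ and $\varphi_{m'}$, where $\varphi_m:=\mathbf 1\{X_J=m\}/\gamma_m$. With $X=(X_2,\dots,X_N)$, the distance to be bounded is at most $\|\mathbb E[\varphi_m-\varphi_{m'}\mid X,D]\|$.

For distinct $i,j,j'\in\Omega$, the variables
$$\mathbf 1\{J=j\}W_{ij'}(z)W_{ij}(o)\qquad\text{and}\qquad \mathbf 1\{J=j'\}W_{ij}(z)W_{ij'}(o)$$
have the same conditional expectation given $(X,D)$. Indeed, $J$ is uniform given $X$, and the two configurations give the same counts, as in Lemma A.2. Multiply by $\mathbf 1\{X_j=m,X_{j'}=m'\}/(\gamma_m\gamma_{m'})$ and sum over $i,j,j'$. This gives
$$\mathbb E[\varphi_m\Gamma_{m'}-\varphi_{m'}\Gamma_m\mid X,D]=0,\tag{7}$$
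where $\Gamma_m$ is the average of $\gamma_m^{-1}\mathbf 1\{X_j=m\}W_{ij}(z)W_{iJ}(o)$ over distinct $i,j\in\Omega\setminus\{J\}$.

Given $J$ and $X_J$, each term of this average has mean one. Two terms with disjoint index sets $\{i,j\}$ are independent. The product of two terms has mean at most $K$ if they share one index, and at most $K/r_z$ if they share both. Therefore
$$\|\Gamma_m-1\|^2\le K\big(N^{-1}+N^{-2}r_z^{-1}\big).$$
Since the densities are bounded, (7) yields
$$\|\mathbb E[\varphi_m-\varphi_{m'}\mid X,D]\|\le K\big(N^{-1/2}+N^{-1}r_z^{-1/2}\big).$$
Summing over the tokens proves the lemma. ∎

Put $\bar P_\ell(z):=\sum_m\gamma_mP_{\ell m}(z)$ and
$$\pi_\ell(d):=\mathbb P(X_1=\ell,D_1=d)=\gamma_\ell\,(N-1)!\prod_z\frac{\bar P_\ell(z)^{d_z}}{d_z!}.$$
Then $e_{\rm loc}=\sum_de(d)$, where $e(d):=\min_{\ell^*}\sum_{\ell\ne\ell^*}\pi_\ell(d)$.

Fix $d$, and let $\ell^*$ maximize $\pi_\ell(d)$. For any aggregated classifier $\hat x$,
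$$\begin{aligned}\mathbb P(\hat x\ne X_1,D_1=d)&=\sum_{\ell\ne\ell^*}\Big[\pi_\ell(d)\big(1-\Lambda_{\ell,d}(\hat x=\ell)\big)+\pi_{\ell^*}(d)\Lambda_{\ell^*,d}(\hat x=\ell)\Big]\\&\ge(1-\delta(d))\,e(d).\end{aligned}$$

It remains to average $\delta$ against $e$. If $z\neq o$ and $d_z\ge1$, let $d'$ be obtained from $d$ by turning one $z$ into $o$. For every $\ell$,
$$d_z\pi_\ell(d)=d'_o\,\frac{\bar P_\ell(z)}{\bar P_\ell(o)}\,\pi_\ell(d')\le KNr_z\,\pi_\ell(d').$$
Hence $d_ze(d)\le KNr_ze(d')$. As $d\mapsto d'$ is injective, $\sum_dd_ze(d)\le KNr_ze_{\rm loc}$. Finally, $r_z\le\rho$ and $N\rho\ge1$ give
$$\sum_d\delta(d)e(d)\le K\sum_{z\ne o}\big(\sqrt N\,r_z+\sqrt{r_z}\big)e_{\rm loc}\le K\rho\sqrt N\,e_{\rm loc}.$$
Since $\rho\sqrt N=n/N^{3/2}$, the theorem follows. ∎

### C. Proof of Theorem III.2

We use the Berry–Esseen theorem [17] in the following form. If $S$ is a sum of i.i.d. terms bounded by a constant, and $S$ has variance $s^2>0$, then its distribution function is within $K/s$ of that of the Gaussian law with the same mean and variance.

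Every unit interval thus has probability at most $K/s$, so
$$\mathbb Ee^{-|S|/2}\le K/s.\tag{8}$$
If moreover $\mathbb ES=0$ and $s\ge c$, then
$$\mathbb Ee^{-|S|/2}\ge c/s.\tag{9}$$
Indeed, for a large constant $A$ and $s\ge A$, the theorem gives $\mathbb P(|S|\le A)\ge1/s$. For $s<A$, Jensen's inequality gives the lower bound $e^{-A/2}$.

*The local classifier.* Model (2) is invariant under a change of all signs, so we condition on $X_1=1$. For $z=(y,y')$, put $g(z):=(1+y/2)(1+y'/2)$. The pairs $(X_j,Z_{1j})$, $j\ge2$, are i.i.d. They give mass $r_z2^{-|z|-1}g(z)$ to $(1,z)$ and mass $r_z2^{-|z|-1}$ to $(-1,z)$. The log-likelihood ratio of one dyad, for $X_1=1$ against $X_1=-1$, is
$$L(z)=\log\frac{1+g(z)}{1+g(-z)},$$
which has the sign of $y+y'$.

Let $B:=\mathbb Ee^{-L(Z_{1j})/2}$, and let $\tilde{\mathbb E}$ refer to the law in which each pair is reweighted by $e^{-L}{}^{/2}/B$. Under this law $Z_{1j}$ and $-Z_{1j}$ have the same distribution. So $S:=\sum_jL(Z_{1j})$ is centered, with variance of order $N\rho$. By (9),
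$$e_{\rm loc}=\tfrac12B^{N-1}\,\tilde{\mathbb E}e^{-|S|/2}\ge cB^{N-1}(N\rho)^{-1/2}.\tag{10}$$

*The improved classifier.* Write $Z=Z_{1j}$. By the same symmetry,
$$\tau:=-\tilde{\mathbb E}X_j=\tilde{\mathbb E}\,\frac{1-g(Z)}{1+g(Z)}=\tilde{\mathbb E}\,\frac{1-g(Z)g(-Z)}{(1+g(Z))(1+g(-Z))}.$$
Since $g(z)g(-z)=(3/4)^{|z|}$, we have $c\rho\le\tau\le\min\{K\rho,1/2\}$. Set
$$\lambda:=2\operatorname{artanh}\tau,\qquad \eta:=\frac{2\lambda}{\rho(N-2)}\le \frac KN.$$
Agent 1 outputs the sign of
$$\Psi:=S-\eta\sum_{j,j'\ge2,\ j\ne j'}Y_{jj'},$$
breaking ties at random. The last sum is the sum of all scores minus those involving agent 1, so $\Psi$ uses only the stated information.

Let $\xi_j:=L(Z_{1j})-\lambda X_j$ and $S':=\sum_j\xi_j$. As $\mathbb E[Y_{jj'}\mid X]=\rho(X_j+X_{j'})/4$, we have
$$\Psi=S'-E,\qquad E:=\eta\sum_{j,j'\ge2,\ j\ne j'}\big(Y_{jj'}-\mathbb E[Y_{jj'}\mid X]\big).$$
Condition on the states and on the dyads of agent 1. Then $E$ is a sum of at most $N^2$ independent centered terms, each with range at most $2\eta$. By Hoeffding's lemma, the conditional mean of $e^E$ is at most $e^{N^2\eta^2/2}\le K$. Markov's inequality gives
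$$\mathbb P(\Psi\le0)\le K\,\mathbb E\min\{1,e^{-S'}\}=K\,\mathbb E\big[e^{-S'/2}e^{-|S'|/2}\big].$$

By the choice of $\lambda$,
$$\mathbb Ee^{-\xi_j/2}=B\big(\cosh(\lambda/2)-\tau\sinh(\lambda/2)\big)=B\sqrt{1-\tau^2}.$$
Now reweight each pair by $e^{-\xi_j/2}$, normalized. This changes probabilities by bounded factors. Given $X_j$, each of the events $L>0$ and $L<0$ still has probability at least $c\rho$, so $\xi_j$ has variance at least $c\rho$. By (8),
$$\mathbb P(\Psi\le0)\le KB^{N-1}(1-\tau^2)^{(N-1)/2}(N\rho)^{-1/2}.$$
Comparing with (10), the ratio of the two errors is at most $Ke^{-cN\rho^2}$, and $N\rho^2=n^2/N^3$. ∎

### D. Proof of Theorem III.3

Put $\|A\|_D:=\|\mathbb E[A\mid D]\|\le\|A\|$, and write $A\approx B$ if $\|A-B\|_D\le K$. In this proof $z,z'$ range over the types other than $o$.

Since $\sum\dot P_{\ell m}=0$ when all types are included, the derivative of the log-likelihood of all the dyads is
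$$S=\frac12\sum_{i\ne j}\sum_zr_z\dot Q_{x_ix_j}(z)V_{ij}(z).$$
The derivative of the log-likelihood of $D$ is $\mathbb E[S\mid D]$. Hence $\mathcal I(v)=\|S\|_D^2$.

With averages over distinct agents $i,j,j'$ of states $\ell,m,m'$, define
$$a_{\ell m}(z):=N^2r_z\operatorname{avg}V_{ij}(z),\qquad b_{\ell;m,m'}(z,z'):=N^2r_zr_{z'}\operatorname{avg}V_{ij}(z)V_{ij'}(z').$$
Then $a_{\ell m}(z)=a_{m\ell}(\bar z)$ and $b_{\ell;m,m'}(z,z')=b_{\ell;m',m}(z',z)$. By Lemma A.1,
$$\|a_{\ell m}(z)\|\le KN\sqrt{r_z},\qquad\|b_{\ell;m,m'}(z,z')\|\le K\sqrt{Nr_zr_{z'}}.\tag{11}$$

Substitute $W=1+U$ in $\Delta$ and expand. With
$$E_{i;j,j'}(z):=V_{ij}(z)U_{ij'}(o)-V_{ij'}(z)U_{ij}(o),$$
the result is
$$\begin{aligned}\Delta={}&V_{ij}(z)+V_{i'j'}(z)-V_{ij'}(z)-V_{i'j}(z)\\&+E_{i;j,j'}(z)+E_{i';j',j}(z)+E_{j;i,i'}(\bar z)+E_{j';i',i}(\bar z)+\Delta'.\end{aligned}\tag{12}$$
Here $\Delta'$ collects the products of $U$'s that involve all four agents. Every product in the expansion has at most two factors of non-base type, so its norm is at most $K/r_z$. Below, we average over distinct agents $i,i',j,j'$ of states $\ell,\ell',m,m'$.

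*Step 1: the variable $b$ depends essentially only on the central state.* Multiply (12) by $N^2r_zr_{z'}V_{ij''}(z')$, where $j''$ is a fifth agent of state $m''$, and average over all five agents. By Lemma A.2, the result has zero conditional mean given $D$.

The only products involving fewer than four agents come from $V_{ij}(z)-V_{ij'}(z)$. By Lemma A.1, each other product contributes a term of norm at most
$$KN^2r_zr_{z'}\cdot N^{-2}r_z^{-1}r_{z'}^{-1/2}\le K.$$
Thus $b_{\ell;m,m''}(z,z')\approx b_{\ell;m',m''}(z,z')$. By the symmetry of $b$, the last state can be changed as well. Therefore
$$b_{\ell;m,m'}(z,z')\approx b_\ell(z,z'):=b_{\ell;1,1}(z,z'),\tag{13}$$
and $b_\ell$ is symmetric in $z,z'$.

*Step 2: a corrected version of $a$ is additive.* Put
$$T_{\ell m}(z):=\sum_{z'}Q_{\ell m}(z')b_\ell(z,z'),\qquad G_{\ell m}(z):=a_{\ell m}(z)+T_{\ell m}(z)+T_{m\ell}(\bar z).$$
Then $G_{\ell m}(z)=G_{m\ell}(\bar z)$, and $\|G_{\ell m}(z)\|\le KN\sqrt{r_z}$ by (11). By (6) and (13),
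$$N^2r_z\operatorname{avg}E_{i;j,j'}(z)\approx T_{\ell m}(z)-T_{\ell m'}(z),$$
and likewise for the other three terms $E$.

Now multiply (12) by $N^2r_z$ and average. The left side has zero conditional mean, and the contribution of $\Delta'$ has norm at most $K$ by Lemma A.1. Hence
$$G_{\ell m}(z)+G_{\ell'm'}(z)-G_{\ell m'}(z)-G_{\ell'm}(z)\approx0.$$
In particular,
$$G_{\ell m}(z)\approx G_{\ell1}(z)+G_{1m}(z)-G_{11}(z).\tag{14}$$

*Step 3: reduction of $S$.* The number of ordered pairs of distinct agents with states $\ell,m$ is $N^2(w_\ell w_m+O(1/N))$. Also $\|a_{\ell m}(z)\|/N\le K$. Using $\dot Q_{\ell m}(z)=\dot Q_{m\ell}(\bar z)$, we obtain
$$S\approx\frac12\sum_{\ell,m,z}w_\ell w_m\dot Q_{\ell m}(z)a_{\ell m}(z)=\sum_{\ell,m,z}w_\ell w_m\dot Q_{\ell m}(z)\Big[\frac12G_{\ell m}(z)-T_{\ell m}(z)\Big].$$
Apply (14) to the first part. The terms $G_{\ell1}$ and $G_{1m}$ contribute equally, by symmetry. In the second part use the symmetry of $b_\ell$. This gives
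$$S\approx\sum_{\ell,z}w_\ell\dot\mu_\ell(z)\Big[G_{\ell1}(z)-\frac12G_{11}(z)\Big]-\frac12\sum_{\ell,z,z'}w_\ell\dot\sigma_\ell(z,z')b_\ell(z,z').$$
The norm bounds on $G$ and $b$ now yield (3). ∎

### E. Proof of Theorem III.4

**Lemma A.4.** *Under the hypotheses of Theorem III.3, if $1\le k\le5$ and $\dot M_{k-1}=0$, then $\mathcal I(v)\le K(1+\nu_k)$.*

*Proof.* By (1), $\mu_\ell(z)$ is constant if $|z|=0$, and otherwise is an affine function of the moments of level at most $|z|-1$. Similarly, $\sigma_\ell(z,z')$ is an affine function of the moments of level at most $|z|+|z'|$, and level 0 suffices if $|z|+|z'|\le1$.

For $k=1$, the surviving terms of (3) have $|z|=2$ in the first sum and $|z|+|z'|\ge2$ in the second. For $k\ge2$, the first sum vanishes, and the surviving terms of the second have $|z|+|z'|\ge k$. The claim follows from $r_z\le\rho^{|z|}$. ∎

At level $\kappa-1$, system (4) has a nonzero solution for every $\theta$. Near a point where its rank is maximal over $\mathcal U$, the rank is constant, so there is a smooth nonzero solution $H(\theta)$. After shrinking to a closed ball inside $\mathcal U$ and rescaling, we may assume that one coordinate $H_e$ equals 1. Choose a prior density $\psi^2$ for $\theta$, with $\psi$ smooth and compactly supported in the interior of this ball.

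Condition on states for which $w_\ell\ge\gamma_\ell/2$ for all $\ell$. This event has probability at least $1/2$ and does not depend on $\theta$. The vector field
$$v_{\ell m}(\theta):=\frac{H_{\ell m}(\theta)}{w_\ell w_m}$$
is bounded together with its first derivatives. It satisfies $v_e\ge1$ and $\dot M_{\kappa-1}=0$.

Let $P_\theta(D)$ be the conditional mass function of the counts. It is smooth in $\theta$ and its support does not depend on $\theta$. By Jensen's inequality we may take $\hat\theta$ to be nonrandomized. Integration by parts gives
$$\sum_D\int(\hat\theta_e-\theta_e)\operatorname{div}(\psi^2P_\theta v)\,d\theta=\int\psi^2v_e\,d\theta\ge1.$$
Moreover,
$$\operatorname{div}(\psi^2P_\theta v)=\psi P_\theta\big(2v\cdot\nabla\psi+\psi\operatorname{div}v+\psi\,v\cdot\nabla\log P_\theta\big).$$
By the Cauchy–Schwarz inequality and Lemma A.4,
$$1\le K(1+\nu_\kappa)\int\psi^2\,\mathbb E_\theta\big[(\hat\theta_e-\theta_e)^2\mid X\big]\,d\theta.$$
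Averaging over the states shows that the Bayes risk is at least $c/(1+\nu_\kappa)$. This proves the minimax bound.

Finally, suppose that an estimator is consistent at every point of $\mathcal U$. After projection onto the unit cube, its Bayes risk tends to zero by bounded convergence. This forces $\nu_\kappa\to\infty$. ∎

### F. Proof of Theorem III.5

For almost every $\theta^0$, the vectors $q_\ell^0$ are distinct and the Jacobian of $M_\kappa(\cdot\,;\gamma^0)$ is injective at $\theta^0$. By continuity of the Jacobian, for a small ball $\mathcal B$ and all $w$ near $\gamma^0$,
$$|M_\kappa(\theta;w)-M_\kappa(\theta';w)|\ge c\,|\theta-\theta'|\qquad(\theta,\theta'\in\mathcal B).\tag{15}$$
Take $\mathcal B$ and the neighborhood of $\gamma^0$ small enough for two further properties. First, (15) applies to the empirical $w$ except with probability $Ke^{-cN}$. Second, $|q_\ell-q_\ell^0|$ is at most a quarter of the least distance between two of the vectors $q^0_m$.

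Given $X_i=\ell$, the count $n_i^{\beta_k}$ is binomial with parameters $N-1$ and $\rho q_\ell(k)$. By Chernoff's bound, Step 1 mislabels some agent with probability at most $KNe^{-cN\rho}$. This is at most $KN^{-2}$ if $K_0$ is large.

The loss is bounded and $\nu_\kappa\le N^2$. So it suffices to analyze the estimator computed with the true labels, conditionally on states for which (15) holds and $\min_\ell w_\ell\ge c$. For this estimator, (15) and Step 3 give
$$|\hat\theta-\theta|\le K|\hat M-M_\kappa(\theta;w)|.$$

Let $f$ have level at most 1 and degree $a\in\{1,2\}$. Write $\chi_{ij}^f=\bar\chi_{ij}^f+\xi_{ij}^f$, where
$$\bar\chi_{ij}^f=\rho^af(\theta_{x_ix_j},\theta_{x_jx_i})$$
is the mean and $\|\xi_{ij}^f\|\le\rho^{a/2}$. Put $\Xi_i^f:=\sum_j\xi_{ij}^f$.

When grouped by dyads, $\langle\Xi^f\rangle_\ell$ is a sum of independent centered terms bounded by $K/N$, with total variance at most $K\rho^a$. Since $\rho^a\ge N^{-2}$,
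$$\mathbb E\langle\Xi^f\rangle_\ell^4\le K(\rho^{2a}+\rho^aN^{-2})\le K\rho^{2a}.\tag{16}$$
The first estimate in (5) has bias $O(1/N)$, so
$$\|\hat M_{\ell,f}-M_{\ell,f}\|\le \frac{K}{N\rho^{a/2}}\le K\nu_1^{-1/2}.$$

Now let $fg$ have level $k\ge2$, so that $\deg(fg)=k$. The difference $n_i^f-\Xi_i^f$ is the same for all agents of state $\ell$. Hence the second numerator in (5) equals
$$\Big\langle\sum_j\bar\chi_{ij}^f\bar\chi_{ij}^g\Big\rangle_\ell+\Big\langle\sum_j\big(\bar\chi_{ij}^f\xi_{ij}^g+\bar\chi_{ij}^g\xi_{ij}^f\big)\Big\rangle_\ell-\Big\langle\sum_{j\ne j'}\xi_{ij}^f\xi_{ij'}^g\Big\rangle_\ell+\langle\Xi^f\rangle_\ell\langle\Xi^g\rangle_\ell.$$
The first term is $N\rho^k(M_{\ell,fg}+O(1/N))$. By Lemma A.1, the second and third terms have norms at most $K\rho^{k/2}$ and $K\sqrt N\rho^{k/2}$. By (16), the fourth has norm at most $K\rho^{k/2}$. Thus
$$\|\hat M_{\ell,fg}-M_{\ell,fg}\|\le K\nu_k^{-1/2}.$$
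Since $\nu_1\ge\nu_2\ge\nu_3\ge\nu_4$, the theorem follows. ∎

### G. Proofs of Theorem IV.1 and Proposition IV.2

*Counting.* Let $F_k$ be the number of monomials of level at most $k$. System (4) has $C^2(R-1)$ unknowns and $CF_k$ equations. The equations are dependent, since those for $\alpha_1$ and those for $\beta_1$ have the same sum over $\ell$. Therefore
$$\kappa\le k\le4\quad\Longrightarrow\quad C(R-1)<F_k.\tag{17}$$

*Proof of Proposition IV.2.* We have
$$F_4=\binom{R+1}2^2-1=\frac{(R-1)(R+2)(R^2+R+2)}4,$$
so (17) gives the second claim.

If $R>C^2$, choose the vectors $\theta_{\ell m}$ orthonormal. The equations for the monomials of level 1 read
$$\sum_m\big(H_{\ell m}\theta_{m\ell}^\top+\theta_{\ell m}H_{m\ell}^\top\big)=0.$$
Multiplying on the right by $\theta_{m\ell}$ gives $H_{\ell m}\in\operatorname{span}\{\theta_{\ell m'}\}_{m'}$. Multiplying on the left by $\theta_{\ell m}^\top$ gives $H_{m\ell}\in\operatorname{span}\{\theta_{m'\ell}\}_{m'}$. So each $H_{\ell m}$ is a multiple of $\theta_{\ell m}$. The level-0 equations $\sum_mH_{\ell m}=0$ then force $H=0$. ∎

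*Proof of Theorem IV.1.* For $R=2$ we have $(F_0,\dots,F_4)=(2,3,5,7,8)$. So (17) shows that $\kappa$ is at least the tabulated value.

A solution of (4) for a principal subarray of $\theta$ extends by zeros to a solution for $\theta$. Hence $\kappa$ is nondecreasing in $C$. It remains to find an array with only the zero solution in each of the cases
$$(C,k)=(2,1),\ (4,2),\ (6,3),\ (7,4).$$

*Case $(2,1)$.* Level 0 gives $H_{11}=H_{22}=-H_{12}=-H_{21}$. The equation for $\alpha\beta$ and $\ell=1$ becomes $H_{11}(2\theta_{11}-\theta_{12}-\theta_{21})=0$. This forces $H=0$ for generic $\theta$.

For the other cases, put $\alpha=s+t$ and $\beta=s-t$. Accordingly, write $\theta_{\ell m}=s_{\ell m}+t_{\ell m}$ and $H=S+A$, with $s,S$ symmetric and $t,A$ antisymmetric. The equation for $f$ becomes
$$\sum_m\big[\partial_sf(s_{\ell m},t_{\ell m})S_{\ell m}+\partial_tf(s_{\ell m},t_{\ell m})A_{\ell m}\big]=0.$$
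The monomials of level at most 2 span the same space as $s,t,s^2,st,t^2$. Level 3 adds $s(s^2-t^2)$ and $t(s^2-t^2)$. Level 4 adds $(s^2-t^2)^2$.

We view off-diagonal positions as edges of the complete graph on the states, and use two elementary facts.

- A symmetric or antisymmetric array that is supported on a tree and has zero row sums vanishes, as one sees by removing leaves.
- A symmetric array that is supported on an odd cycle and has zero row sums vanishes, since its entries alternate in sign.

*Case $(4,2)$.* Split $K_4$ into the paths $\mathcal T_0=(1,2,3,4)$ and $\mathcal T_1=(3,1,4,2)$. Take $(s,t)=(0,0)$ on $\mathcal T_0$, $(1,\pm1)$ on $\mathcal T_1$, and $(2,0)$ on the diagonal.

The equations for $t^2$ give $A=0$ on $\mathcal T_1$, and those for $t$ then give $A=0$ on $\mathcal T_0$. The equations for $st$, $s^2$ and $s$, in this order, give $S=0$ on $\mathcal T_1$, on the diagonal, and on $\mathcal T_0$.

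*Case $(6,3)$.* Label the states by $0,\dots,5$. Split $K_6$ into the three paths
$$\mathcal T_j=(j,\ j+1,\ j-1,\ j+2,\ j-2,\ j+3)\pmod 6,\qquad j=0,1,2.$$
Take $(s,t)=(0,0)$, $(1,0)$, $(2,\pm1)$ on $\mathcal T_0,\mathcal T_1,\mathcal T_2$, respectively, and $(3,0)$ on the diagonal.

The equations for $t^2$ give $A=0$ on $\mathcal T_2$. Next take $f=t(s^2-t^2)-st$, for which
$$\partial_sf=t(2s-1),\qquad\partial_tf=s^2-s-3t^2.$$
Both derivatives vanish on $\mathcal T_0$ and $\mathcal T_1$, and the diagonal contributes nothing. So these equations give $S=0$ on $\mathcal T_2$. The equations for $st$ and $t$ now give $A=0$ on $\mathcal T_1$ and on $\mathcal T_0$.

The equations for $s$, $s^2$ and $s(s^2-t^2)$ reduce to $\sum_ms_{\ell m}^jS_{\ell m}=0$ for $j=0,1,2$. The values $0,1,3$ are distinct, so by the Vandermonde determinant, $S$ has zero row sums separately on $\mathcal T_0$, on $\mathcal T_1$, and on the diagonal. Hence $S=0$.

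*Case $(7,4)$.* Add a state $6$. Let $t=\varepsilon t^0$, where $t^0$ is antisymmetric, equals $\pm1$ on the triangle $\{2,5,6\}$, and vanishes elsewhere. Divide the equations for $t^2$ by $2\varepsilon$ and let $\varepsilon\to0$. Up to constant factors, the limit consists of two separate systems:
$$\sum_ms_{\ell m}^jS_{\ell m}=0\qquad(j=0,1,2,3),\tag{18}$$
$$\sum_mt^0_{\ell m}A_{\ell m}=0,\qquad\sum_ms_{\ell m}^jA_{\ell m}=0\qquad(j=0,1,2).\tag{19}$$
It suffices to show that each has only the zero solution for some symmetric $s$. Then both do for generic $s$, and full column rank persists for small $\varepsilon\ne0$.

For (18), split $K_7$ into the three 7-cycles with differences $1,2,3$ modulo 7. Put $s=1,2,3$ on these cycles and $s=0$ on the diagonal. By the Vandermonde determinant, $S$ has zero row sums on each odd cycle and vanishes on the diagonal. Hence $S=0$.

For (19), the array $t^0_{\ell m}A_{\ell m}$ is symmetric and supported on the triangle, so $A=0$ there. The other 18 edges form three spanning trees:
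$$\big(\mathcal T_0\setminus\{25\}\big)\cup\{60,63\},\qquad\mathcal T_1\cup\{61\},\qquad\mathcal T_2\cup\{64\}.$$
Put $s=1,2,3$ on these trees. Then $A$ has zero row sums on each of them, so $A=0$. ∎
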